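# A One-Exchange Proof of the Threshold Structure in a Markov Decision Process Model for Sea Level Rise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shuvo, Yilmaz, Bush and Hafen (2020) model a coastal government's infrastructure investments as a Markov decision process (MDP). Their main theorem says that the expected cost of each action is nondecreasing and concave in the sea level, and that a larger investment gives a smaller derivative. We prove this by a single exchange between two investment plans, without induction or value iteration. The proof also shows that the derivatives exist at positive sea levels, and gives an explicit gap between them whenever at least one step follows the decision. We treat the residents' contribution as exogenous, which is how we read the theorem's two-variable Bellman equation. Some such convention is necessary: if the residents' memory of past losses enters the optimization, the monotonicity assertion can fail.

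## 1. Introduction

A coastal government must decide how much to spend on protection while the sea rises by uncertain amounts. Shuvo et al. (2020) argue that this decision should be made by comparing the sea level with thresholds. Their argument rests on one theorem about the expected costs of the available actions.

This paper derives that theorem from one observation. Consider two cities that experience the same rises, but start at different sea levels and follow different building plans. At every date, give the stronger of their two infrastructures to the city with the higher sea. Both new plans are feasible, total spending is unchanged, and total damage does not increase.

### 1.1. Related Works

Theorem 1, apart from its explicit gap, and Corollary 1 are due to Shuvo et al. (2020). Their proof of the theorem is in a supplementary file that we could not consult. We know of no later proof for this model, so we compare ours with the standard method for such statements.

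That method shows that the Bellman operator preserves monotonicity, concavity and submodularity, and then passes to the limit of value iteration (Hopenhayn & Prescott, 1992; Smith & McCardle, 2002; Light, 2024). Its main ingredient is the preservation of submodularity under minimization (Topkis, 1978; 1998, Theorem 2.7.6).

Replacing two choices by their maximum and minimum is the device in Topkis's argument, and we claim no novelty for it. Dekel et al. (2024) also use it to study adjustment costs. Here it is applied once, to entire random plans, and its effect on the cost is computed exactly. None of these results is assumed in our proof.

### 1.2. Contributions

- With exogenous residents, we prove Theorem 1 from one identity, equation (6). The same argument covers finite and infinite horizons and time-varying rise distributions.
- We prove that the derivatives in the theorem exist at positive sea levels, and bound their gap from below at every step except the last of a finite horizon.
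- We show that monotonicity can fail when the residents' feedback is included, even with the Tampa Bay parameters of Shuvo et al.

Section 2 states the model, and Section 3 contains the theorem and its complete proof. Section 4 gives the counterexample, which the proof does not use. Section 5 compares the methods, and Section 6 concludes.

## 2. MDP Problem Formulation

The state consists of an infrastructure level $s\in\{1,2,\dots\}$ and a sea level $\ell\ge0$. We number the steps $n=0,1,\dots,N$, where step 0 is the decision under study and $1\le N\le\infty$. Step $n$ starts in the observed state $(s_{n-1},\ell_{n-1})$.

### 2.1. Government Model

A policy chooses $x_n\in\{0,\dots,q\}$ from the observations made before step $n$, possibly using private randomization. Then $s_n=s_{n-1}+x_n$, and the government pays

$$c_n=\alpha x_n-\beta y_n+z_n .$$

Here $\alpha,\beta>0$, the variable $y_n$ is the residents' decision, and $z_n$ is the cost from nature. Costs are discounted by $a_g\in(0,1)$.

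### 2.2. Nature Model

The sea level evolves by $\ell_n=\ell_{n-1}+r_n$. The rises $r_n\ge0$ have atomless distributions and satisfy $\sum_n a_g^n\,\mathsf E r_n<\infty$. This includes the Gamma rises of Shuvo et al., with constant or linearly growing shape.

The cost from nature is

$$z_n=\theta+\eta\,\ell_{n-1}^{\,a}\,s_{n-1}^{-b}\,\xi_n,\qquad \theta\ge0,\quad \eta,b>0,\quad 0<a<1,$$

where $\xi_n\ge0$ is generalized Pareto with location 0, scale 1 and shape $k<0$. Its mean is $1/(1-k)$. We write

$$\kappa=\frac{\eta}{1-k},\qquad \delta_s=\kappa\big(s^{-b}-(s+1)^{-b}\big)>0 .$$

### 2.3. Residents Model

The decision $y_n$ is Bernoulli with mean $p_n$. Shuvo et al. generate $p_n$ from a score that records past investments and losses. However, their Bellman equation and their theorem concern functions of $(s,\ell)$ alone, and do not track this score.

We therefore take the residents to be *exogenous*. The numbers $p_n\in[0,1]$ are arbitrary but do not depend on the state or the policy, and all the variables $r_n,\xi_n,y_n$ are independent. Section 4 shows that the theorem is false in general when the score is tracked.

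## 3. Optimal Policy

We first state the theorem and deduce the threshold rule, and then prove the theorem.

### 3.1. Optimal Policy Analysis

The optimal value of the steps after step 0 is

$$V(s,\ell)=\inf_{\text{policies}}\mathsf E\Big[\sum_{n=1}^{N}a_g^{\,n-1}c_n\ \Big|\ (s_0,\ell_0)=(s,\ell)\Big].$$

As in equation (4) of Shuvo et al., the expected total cost of taking action $m$ in state $(s,\ell)$ is

$$F_m(s,\ell)=\alpha m-\beta p_0+\theta+\kappa\,\ell^a s^{-b}+a_g\,\mathsf E\,V(s+m,\ell+r_0).\tag{1}$$

**Theorem 1.** *In the model of Section 2, for every $s\ge1$ and $m=0,\dots,q$, the function $F_m(s,\cdot)$ is nondecreasing and concave on $[0,\infty)$, and differentiable on $(0,\infty)$. For $m=1,\dots,q$ and $\ell>0$,*

$$\partial_\ell F_{m-1}(s,\ell)-\partial_\ell F_m(s,\ell)\ \ge\ a_g\,a\,\delta_{s+m-1}\,\mathsf E\big[(\ell+r_0)^{a-1}\big]\ >\ 0.\tag{2}$$

No strict comparison is possible in the two omitted boundary cases. At $\ell=0$, all the right derivatives are infinite. At the last step of a finite horizon, $V=0$, so the $F_m$ are nondecreasing, concave and differ only by constants.

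**Corollary 1.** *In the same model, for each $s$, the optimal action is nondecreasing in $\ell$, however ties are broken. It is therefore determined by at most $q$ sea level thresholds.*

To see this, let $i<j$. By (2), $F_i-F_j$ is strictly increasing in $\ell>0$, and (1) and (5) below extend this to $\ell\ge0$. If $j$ is optimal at some sea level, then $i$ is strictly worse than $j$ at every higher level. Finally, a nondecreasing function with values in $\{0,\dots,q\}$ changes at most $q$ times.

### 3.2. Proving Theorem 1

Let $R_n=r_1+\dots+r_n$, with $R_0=0$. A *plan from $s$* is an integer sequence $S=(S_n)$ such that

$$S_0=s,\qquad S_n\le S_{n+1}\le S_n+q,$$

and each $S_{n+1}$ is a measurable function of $r_1,\dots,r_n$. Its cost from the initial sea level $\ell$ is

$$J(S,\ell)=\mathsf E\sum_{0\le n<N}a_g^n\Big[\alpha(S_{n+1}-S_n)-\beta p_{n+1}+\theta+\kappa(\ell+R_n)^aS_n^{-b}\Big].\tag{3}$$

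Since $t^a\le1+t$ and $\sum_n a_g^n\,\mathsf ER_n<\infty$, this converges absolutely, and $|J(S,\ell)|\le K(1+\ell)$ for a constant $K$ independent of $S$.

Every plan is a policy, because the rises are observed. Conversely, the cost of any policy is given by (3) with $S_n=s_n$, because $\xi_{n+1}$ is independent of $(s_n,\ell_n)$. Conditioning on all the randomness other than the rises turns its path into a plan, so its cost is an average of costs of plans. Hence

$$V(s,\ell)=\inf\{J(S,\ell): S\text{ is a plan from }s\}.\tag{4}$$

**Step 1: monotonicity and concavity.** Each $J(S,\cdot)$ is nondecreasing and concave, and the set of plans does not depend on $\ell$. Both properties pass to the infimum (4), and then to $F_m$ by (1).

**Step 2: the exchange.** We claim that, for $0\le\ell<\ell'$,

$$V(s+1,\ell)+V(s,\ell')\ \ge\ V(s,\ell)+V(s+1,\ell')+\delta_s(\ell'^{\,a}-\ell^a).\tag{5}$$

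Take any plan $S$ from $s+1$ and any plan $T$ from $s$, and put

$$L_n=\min(S_n,T_n),\qquad U_n=\max(S_n,T_n).$$

Minima and maxima preserve the inequalities that define a plan and use no further information. So $L$ is a plan from $s$, and $U$ is a plan from $s+1$. Writing $t^+=\max(t,0)$, we have

$$
\begin{aligned}
&J(S,\ell)+J(T,\ell')-J(L,\ell)-J(U,\ell')\\
&\qquad=\kappa\,\mathsf E\sum_{0\le n<N}a_g^n\big[(\ell'+R_n)^a-(\ell+R_n)^a\big]\big(T_n^{-b}-S_n^{-b}\big)^+ .
\end{aligned}\tag{6}
$$

Indeed, the constants cancel, and the investment terms cancel because $L+U=S+T$. If $S_n\le T_n$, then $(L_n,U_n)=(S_n,T_n)$, and the damage terms cancel too. Otherwise $(L_n,U_n)=(T_n,S_n)$, and they leave the displayed product.

Every term on the right of (6) is nonnegative, and the term $n=0$ contributes $\delta_s(\ell'^{\,a}-\ell^a)$. Also $J(L,\ell)\ge V(s,\ell)$ and $J(U,\ell')\ge V(s+1,\ell')$. Taking the infimum over $S$ and $T$ gives (5).

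**Step 3: derivatives.** Fix $\ell>0$. The concave function $V(s+m,\cdot)$ is differentiable outside a countable set, which $\ell+r_0$ avoids almost surely. Being also nondecreasing, it is Lipschitz on $[\ell/2,\infty)$. By dominated convergence, (1) can be differentiated under the expectation, so

$$\partial_\ell F_{m-1}(s,\ell)-\partial_\ell F_m(s,\ell)=a_g\,\mathsf E\big[\partial_\ell V(s+m-1,\ell+r_0)-\partial_\ell V(s+m,\ell+r_0)\big].$$

Dividing (5) by $\ell'-\ell$ and letting $\ell'\downarrow\ell$ gives

$$\partial_\ell V(s,\ell)-\partial_\ell V(s+1,\ell)\ge a\,\delta_s\,\ell^{a-1}$$

wherever both derivatives exist. Applying this at $(s+m-1,\ell+r_0)$ proves (2). ∎

## 4. A Scenario with Residents' Feedback

This section explains why the convention of Section 2.3 cannot simply be dropped. Suppose that, given the past, $y_n=1$ with probability $\psi(h_n)$, where

$$\psi(t)=\frac1{1+e^{-(t-\bar h)}},\qquad h_{n+1}=a_r(h_n+x_nz_n),\qquad 0<a_r<1.$$

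This is equation (3) of Shuvo et al. in recursive form, with midpoint $\bar h$. Let $\widetilde F_m(s,\ell,h)$ be the infimum of $\mathsf E\sum_{n=0}^Na_g^nc_n$ over policies with $x_0=m$, starting from state $(s,\ell)$ and score $h\ge0$.

**Proposition 1.** *If $\lambda:=\beta a_ga_rm\,\psi'\big(a_r(h+m\theta)\big)>1$, then $\widetilde F_m(s,\ell,h)<\widetilde F_m(s,0,h)$ for all sufficiently small $\ell>0$.*

*Proof.* Take any policy with $x_0=m$ for the initial sea level 0. A government starting at $\ell>0$ can recover each $r_n$ and $\xi_n$ from its observations. It can therefore simulate the run from level 0 with the same inputs, draw that run's votes privately, and copy its actions. The investments in the two runs then agree. Put $u=\kappa\ell^as^{-b}$, and compare the remaining costs as $\ell\downarrow0$.

- The mean of $z_0$ increases by $u$.
- For $n\ge1$, concavity and $s_{n-1}\ge1$ show that the mean of $z_n$ increases by at most $\kappa\,\mathsf E[(\ell+r_0)^a-r_0^a]$. This is $o(u)$ by dominated convergence, since $((\ell+r_0)^a-r_0^a)/\ell^a$ lies in $[0,1]$ and tends to 0 almost surely.
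- No $z_n$ decreases, so no $h_n$ or $\mathsf Ey_n$ decreases. With $t=a_r(h+m\theta)$, the mean of $y_1$ increases by
$$\mathsf E\,\psi\big(t+a_rm(1-k)u\,\xi_0\big)-\psi(t)=a_rm\,\psi'(t)\,u+o(u),$$
because $\psi'$ is bounded and $(1-k)\,\mathsf E\xi_0=1$.

The new expected total cost minus the old one is therefore at most $(1-\lambda)u+o(u)$, uniformly over policies. Taking the infimum proves the claim. ∎

The cooperative Tampa Bay scenario of Shuvo et al. has $\beta=14$, $\theta=1$, $q=3$ and $a_g=a_r=0.9$. For $m=3$, this gives $\lambda=34.02\,\psi'(0.9(h+3))$. Since $\psi'(t)>0.045$ when $|t-\bar h|\le3$, we have $\lambda>1.5$ whenever $|0.9(h+3)-\bar h|\le3$. Such a score $h\ge0$ exists for every midpoint $\bar h\ge0$. At these scores, a small additional loss attracts more support from the residents than it costs.

## 5. Discussions and Future Work

The standard method needs four ingredients to order the slopes of $V$:

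1. A lattice argument for the minimum over actions.
2. An induction over Bellman iterates.
3. A convergence argument, which here must handle unbounded costs.
4. An argument that the ordering stays strict in the limit.

Once $V$ is written in the form (4), identity (6) replaces all four. It compares arbitrary plans, so it needs neither an optimal policy nor the optimality equation for $V$. Strictness comes from its first term. The resulting bound (2) is attained when $N=1$, since $V(s,\ell)$ is then $\kappa\ell^as^{-b}$ plus a constant.

The argument is also insensitive to the timing of observations. Some passages of Shuvo et al. let the government see $r_n$ before choosing $x_n$. In that reading, $S_{n+1}$ may also depend on $r_{n+1}$, and $F_m$, as a function of the newly observed level $\ell$, is a constant plus $a_gV(s+m,\ell)$. Steps 1 and 2 apply unchanged. They give monotonicity, concavity and the strict ordering of both one-sided derivatives at every $\ell>0$.

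Proposition 1 refutes only monotonicity of the costs under feedback. We do not settle whether a threshold policy remains optimal in that model.

## 6. Conclusion

With exogenous residents, the theorem of Shuvo et al. follows from two facts. The value function is an infimum of nondecreasing concave functions, which gives the shape of the cost curves. Assigning the stronger infrastructure to the higher sea reduces damage at no extra expense, which orders their slopes.
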